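# Sharp Local Rates of the Least-Norm Broyden Method for Regular Systems of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Broyden's method with least-norm steps near a regular, possibly non-isolated, solution of a finite-dimensional inclusion $f(x)+K\ni0$, where $f$ has a Hölder derivative and $K$ is a closed convex cone. If $K$ has interior points, we prove that the ratios of successive errors are summable. The error after $k$ steps is then $(o(1)/k)^k$, which doubles the classical exponent. This is sharp for each regular system of finitely many inequalities whose active gradients have rank at least six: every summable sequence is eventually exceeded by the ratios of some run with arbitrarily accurate initial point and matrix. If the system also contains $q\ge1$ equations and the rank is at least $q+5$, every square summable sequence can be exceeded, and the asymptotic worst-case number of iterations doubles.

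**Keywords:** Broyden's method, systems of inequalities, generalized equations, Dennis-Moré theorem, lower bounds.

**AMS Subject Classification:** 65K10; 65H10; 49M15; 90C53.

## 1 Introduction

This paper concerns the speed of a quasi-Newton method for the generalized equation

$$f(x)+K\ni0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^m$ has a Hölder continuous derivative and $K\subset\mathbb R^m$ is a closed convex cone. For $K=\mathbb R^p_+\times\{0\}^q$, this is a system of $p$ inequalities and $q$ equations. Other cones describe, for example, matrix inequalities.

Amaral, Santos, Silva and Souza [1] treat the more general inclusion $f(x)+g(x)+F(x)\ni0$ by the iteration

$$f(x_k)+g(x_k)+\big(A(x_k)+[x_{k-1},x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1})\ni0,\tag{1.2}$$

where $A(x_k)$ approximates $f'(x_k)$. They obtain a linear rate under the Aubin property. Their superlinear result needs strong metric subregularity, which forces the solution to be isolated. In their computational Examples 1–3, however, $F$ is a cone, the solutions are not isolated, and Broyden's update is among the methods tested.

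We determine how far the linear rate can be improved in that situation when $g=0$. A solution of each subproblem must be selected, and we use the least-norm rule of Pshenichnyi [11] and Robinson [12]. The method is

$$\begin{aligned}
s_k&=\operatorname{argmin}\{\|s\|:\ f(x_k)+B_ks+K\ni0\},\qquad x_{k+1}=x_k+s_k,\\
B_{k+1}&=B_k+\big(f(x_{k+1})-f(x_k)-B_ks_k\big)s_k^T/\|s_k\|^2 .
\end{aligned}\tag{1.3}$$

It stops when $s_k=0$, that is, when $x_k$ solves (1.1). For an infinite run with limit $x_*$, put

$$\rho_k=\|x_{k+1}-x_*\|/\|x_k-x_*\|.$$

For square systems of equations, local superlinear convergence is due to Broyden, Dennis and Moré [4]; see also [5]. Lin, Ye and Zhang [7] turned the underlying Frobenius norm estimate into an explicit bound of the form $(C/\sqrt k)^k$. In fixed dimension much more is true. Gay [6] proved termination within $2n$ steps for nonsingular linear equations and $2n$-step quadratic convergence when $f'$ is Lipschitz; Mannel [9] refined the latter result. Superlinear convergence was extended to underdetermined equations in [10, 14], and to generalized equations, under strong metric subregularity, in [2]. A recent negative result for a different method is that BFGS with exact line search can have Q-order one [8].

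Our results concern runs that start near $(\bar x,f'(\bar x))$, where $\bar x$ is a regular solution.

1. If $K$ has interior points, then $\sum\rho_k<\infty$. The classical argument gives only $\sum\rho_k^2<\infty$. The improvement comes from a linear functional of $B_k$ that eventually decreases by at least a multiple of $\rho_k$ at every step.
2. For every system of inequalities whose active gradients at $\bar x$ have rank at least six, no summable sequence eventually bounds the ratios of all runs. The worst-case error is $k^{-k+o(k)}$.
3. For every system with $q\ge1$ equations and active rank at least $q+5$, the same holds with "square summable". The worst-case error is $k^{-k/2+o(k)}$.

In the lower bounds the system is given, and only $x_0$ and $B_0$ are chosen. They apply to the linear system $x\le0$ in $\mathbb R^6$, and to Example 3 of [1] when $n\ge8$.

Section 2 collects the tools. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 contains examples, and Section 6 states what is left open.

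## 2 Preliminaries

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The unit coordinate vectors are $e_i$, and $\mathbb R^Z$ is the space of vectors supported in the index set $Z$. The dual cone is $K^*=\{\lambda:\langle\lambda,\sigma\rangle\ge0\text{ for all }\sigma\in K\}$. The letter $C$ denotes constants that may change from line to line.

Throughout, $\bar x$ solves (1.1), and for some $L>0$ and $\xi\in(0,1]$,

$$\|f'(x)-f'(x')\|\le L\|x-x'\|^\xi\quad\text{for all }x,x'\text{ near }\bar x.\tag{2.1}$$

**Definition 1.** The solution $\bar x$ is *regular* if $0\in\operatorname{int}\big(f(\bar x)+f'(\bar x)\mathbb R^n+K\big)$.

This is Robinson's condition. It is equivalent to the Aubin property of $(f+K)^{-1}$ at $(0,\bar x)$. For $K=\mathbb R^p_+\times\{0\}^q$ it is the Mangasarian-Fromovitz condition [3, Section 2.3].

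A vector $s$ is the unique least-norm solution of $f(x)+Bs+K\ni0$ whenever there are $\sigma\in K$ and $\lambda\in K^*$ with

$$f(x)+Bs+\sigma=0,\qquad s=-B^T\lambda,\qquad\langle\lambda,\sigma\rangle=0.\tag{2.2}$$

Indeed, any other solution $\tilde s$, with slack $\tilde\sigma\in K$, satisfies $\langle s,\tilde s-s\rangle=\langle\lambda,\tilde\sigma\rangle\ge0$.

**Proposition 1.** *Let $\bar x$ be regular. There is $\kappa>0$ such that, for all $(x,B)$ near $(\bar x,f'(\bar x))$, the least-norm solution $s$ exists, satisfies (2.2), and obeys $\|s\|\le\kappa\operatorname{dist}(-f(x),K)$.*

*Proof.* Apply Robinson's stability theorem ([13]; [3, Theorem 2.87]) at $s=0$ to $v+Bs+K\ni0$, with parameter $(v,B)$ near $(f(\bar x),f'(\bar x))$. It gives a solution of norm at most $\kappa\operatorname{dist}(-v,K)$. The minimum of $\|s\|^2/2$ is thus a convex function of $v$ that is finite near $f(x)$. Any subgradient at $f(x)$ is a multiplier in (2.2). □

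When $s_k\ne0$, set

$$u_k=-\frac{s_k}{\|s_k\|},\qquad J_k=\int_0^1f'(x_k+ts_k)\,dt,\qquad y_k=(B_k-J_k)u_k.$$

If $\sigma_k$ is the slack of step $k$, then (1.3) gives

$$B_{k+1}=B_k-y_ku_k^T,\qquad B_{k+1}-J_k=(B_k-J_k)(I-u_ku_k^T),\tag{2.3}$$

$$f(x_{k+1})+\sigma_k=\|s_k\|\,y_k.\tag{2.4}$$

## 3 Summability theorem

**Theorem 1.** *Let $K$ be a closed convex cone, let $\bar x$ be a regular solution, and assume (2.1). If $(x_0,B_0)$ is sufficiently close to $(\bar x,f'(\bar x))$, then (1.3) is well defined. It either stops at a solution or converges to a solution $x_*$. In the latter case:*

*a) $\sum_k\rho_k^2<\infty$;*

*b) if $K$ has interior points, then $\sum_k\rho_k<\infty$.*

*Remark 1.* Part a) and the next lemma adapt the bounded deterioration argument of [4]. The new assertion is b).

**Lemma 1.** *Let $\|x_0-\bar x\|\le\eta$ and $\|B_0-f'(\bar x)\|\le\eta$, with $\eta$ small. Until the method stops, its steps exist and satisfy*

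$$\|x_k-\bar x\|\le C\eta,\qquad\|B_k-f'(\bar x)\|\le C\eta^\xi,\qquad\frac{\|s_{k+1}\|}{\|s_k\|}\le\kappa\|y_k\|\le\frac14,$$

*where $C$ is independent of $k$ and $\eta$.*

*Proof.* Proposition 1 gives $\|s_0\|\le C\eta$. Suppose that $s_0,\dots,s_k$ are nonzero and that $\|s_{j+1}\|\le\|s_j\|/4$ for $j<k$. Then $x_0,\dots,x_{k+1}$ are within $C\eta$ of $\bar x$, and $\|J_{j+1}-J_j\|\le L\|s_j\|^\xi$ for $j<k$. By (2.3),

$$\|B_{k+1}-J_k\|\le\|B_k-J_k\|\le\|B_0-J_0\|+\sum_{j<k}\|J_{j+1}-J_j\|\le C\eta^\xi.\tag{3.1}$$

Hence Proposition 1 applies to $(x_{k+1},B_{k+1})$. Together with (2.4), it gives $\|s_{k+1}\|\le\kappa\|y_k\|\|s_k\|$. Finally, $\kappa\|y_k\|\le1/4$ for small $\eta$, by (3.1). □

*Proof of Theorem 1.* Consider an infinite run. By Lemma 1 it converges to a point $x_*$. Since $\sigma_k\to-f(x_*)$, this point is a solution. Moreover,

$$\tfrac23\|s_k\|\le\|x_k-x_*\|\le\tfrac43\|s_k\|,\qquad\rho_k\le2\frac{\|s_{k+1}\|}{\|s_k\|}\le2\kappa\|y_k\|.\tag{3.2}$$

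By (2.3),

$$\|B_{k+1}-J_{k+1}\|_F^2\le\|B_k-J_k\|_F^2-\|y_k\|^2+C4^{-k\xi}.$$

Summation proves a).

For b), choose $\bar\sigma$ so that the unit ball centered at $\bar\sigma$ lies in $K$. The set $\Sigma=\{\mu\in K^*:\langle\mu,\bar\sigma\rangle=1\}$ is compact, convex and contained in the unit ball. Every nonzero vector of $K^*$ has a positive multiple in $\Sigma$.

By regularity, no $\mu\in\Sigma$ is orthogonal to both $f(\bar x)$ and the range of $f'(\bar x)$. Hence there is $c_0>0$ such that

$$\|f'(x)^T\mu\|+|\langle\mu,f(x)\rangle|\ge c_0\quad\text{for all }\mu\in\Sigma\text{ and all }x\text{ near }\bar x.$$

Put $A_*=f'(x_*)$. For small $\eta$, this estimate holds at $x_*$, and $\|B_k-A_*\|\le c_0/2$ for all $k$.

Let $\mu_k\in\Sigma$ be the normalized multiplier of step $k$, so that $u_k=B_k^T\mu_k/\|B_k^T\mu_k\|$. Since $\langle\mu_k,\sigma_k\rangle=0$, all cluster points of $\{\mu_k\}$ lie in

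$$\Sigma_*=\{\mu\in\Sigma:\langle\mu,f(x_*)\rangle=0\}.$$

Let $d=A_*^T\mu_*$, with $\mu_*\in\Sigma_*$, be the point of least norm in the convex set $A_*^T\Sigma_*$. Then $\|d\|\ge c_0$ and $\langle d,A_*^T\mu\rangle\ge\|d\|^2$ on $\Sigma_*$. It follows that $\liminf\langle d,B_k^T\mu_k\rangle\ge\|d\|^2/2$. Thus, for some $c>0$,

$$\langle d,u_k\rangle\ge c\quad\text{for all large }k.\tag{3.3}$$

By a), $x_{k+1}-x_*=\|s_{k+1}\|(u_{k+1}+o(1))$. Using (2.4), $\langle\mu_*,\sigma_k\rangle\ge0$ and $\langle\mu_*,f(x_*)\rangle=0$, we obtain

$$\|s_k\|\langle\mu_*,y_k\rangle\ge\langle\mu_*,f(x_{k+1})-f(x_*)\rangle=\|s_{k+1}\|\big(\langle d,u_{k+1}\rangle+o(1)\big).$$

By (3.2) and (3.3), $\langle\mu_*,y_k\rangle\ge c\rho_k/4$ for large $k$. Now (2.3) gives

$$\langle\mu_*,B_kd\rangle-\langle\mu_*,B_{k+1}d\rangle=\langle\mu_*,y_k\rangle\langle u_k,d\rangle\ge\frac{c^2}{4}\rho_k.$$

The matrices $B_k$ are bounded, so summation proves b). □

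**Corollary 1.** *For every infinite run in Theorem 1, $\|x_k-x_*\|^{1/k}=o(k^{-1/r})$, where $r=1$ if $K$ has interior points and $r=2$ otherwise.*

*Proof.* Apply the arithmetic-geometric mean inequality to $\rho_j^r,\dots,\rho_{k-1}^r$. It gives

$$\limsup_{k\to\infty} k^{1/r}\|x_k-x_*\|^{1/k}\le\Big(\sum_{i\ge j}\rho_i^r\Big)^{1/r}.$$

Let $j\to\infty$. □

*Remark 2.* By (3.2) and Proposition 1, $\|x_k-x_*\|$ is comparable to the residual $\operatorname{dist}(-f(x_k),K)$, and hence to the distance from $x_k$ to the solution set. Our upper and lower bounds therefore hold for these error measures too.

## 4 Sharpness theorem

Now let $K=\mathbb R^p_+\times\{0\}^q$. A component of $f$ is *active* if it vanishes at $\bar x$. The *active rank* is the rank of the gradients of the active components at $\bar x$, equations included.

**Theorem 2.** *Let $\bar x$ be a regular solution and assume (2.1). Suppose that one of the following holds:*

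*(i) $q=0$ and the active rank is at least $6$; in this case put $r=1$;*

*(ii) $q\ge1$ and the active rank is at least $q+5$; in this case put $r=2$.*

*Let $\gamma_k\ge0$ satisfy $\sum\gamma_k^r<\infty$. Then every neighborhood of $(\bar x,f'(\bar x))$ contains a pair $(x_0,B_0)$ for which (1.3) never stops, converges to $\bar x$, and satisfies $\rho_k\ge\gamma_k$ for all large $k$.*

*Remark 3.* Some assumption on the rank is necessary. For a single inequality all steps are parallel, and (1.3) is the scalar secant method until it stops.

The proof runs the method backward on the linearized system, choosing at each step which inequalities are slack. Lemmas 3 and 4 show that these choices can steer the ratios. Lemma 2 turns long backward runs into an infinite forward run for $f$.

We first work in the following normal form.

**(N)** We have $\bar x=0$ and $f(0)=0$, and the first $n$ rows of $A=f'(0)$ are linearly independent. In case (i), $n=6$. In case (ii), $n=q+5$ and the equations have the indices $6,\dots,n$.

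Let $\mathcal I$ be the set of inequality indices. All multipliers will be supported in $\{1,\dots,n\}$, and we identify the space of such vectors with $\mathbb R^n$.

**Definition 2.** A *pattern* consists of a linear map $M_0:\mathbb R^n\to\mathbb R^m$ and finitely many *labels* $j$. Each label has:

- a set $Z_j$ with $\{n+1,\dots,m\}\subset Z_j\subset\mathcal I\setminus\{6\}$, whose cardinality does not depend on $j$;
- a vector $\bar\lambda^j\in\ker M_0$ that vanishes on $Z_j$ and has sixth entry $\pm1$.

Put

$$\bar u^j=\frac{A^T\bar\lambda^j}{\|A^T\bar\lambda^j\|},\qquad c^j=A\bar u^j,\qquad U_j=\{\mu\in\mathbb R^n:\mu=0\text{ on }Z_j\cup\{6\}\}.$$

A triple of labels $(i,j,l)$ is *nondegenerate* if $\langle c^j,\bar\lambda^i\rangle\neq0$ and the map

$$U_i\times\mathbb R\times\mathbb R^{Z_j}\to\mathbb R^m,\qquad(\mu,\varepsilon,\sigma)\mapsto M_0\mu+\varepsilon c^l+\sigma\tag{4.1}$$

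is injective. The map is then bijective, since both spaces have dimension $m$.

Let $D_0$ be the $m\times n$ matrix with $D_0A^T\mu=M_0\mu$ on $\mathbb R^n$. A *state of type $(j,l)$* is a triple $S=(D,\lambda,h)$ near the *base state* $(D_0,\bar\lambda^j,\bar u^l)$, with $\lambda\in\bar\lambda^j+U_j$ and $\|h\|=1$. Distances between tuples are sums of the distances between their components. For a small parameter $\delta$, write

$$B=A+\delta D,\qquad u=B^T\lambda/\|B^T\lambda\|.$$

Here $B$ represents $B_{k+1}$, $\lambda$ represents a multiple of the multiplier of step $k$, and $h$ represents the direction of $x_{k+1}$. The labels $i,j,l$ belong to the steps $k-1,k,k+1$.

Let $(i,j,l)$ be nondegenerate and let $P,Q$ be small $m\times n$ matrices. The *backward step* $(i,j,l)$ solves

$$y=\varepsilon(A+P)h+\sigma,\qquad D'=D+yu^T,\qquad(D'-Q)(A+\delta D')^T\lambda'=0\tag{4.2}$$

for $\lambda'\in\bar\lambda^i+U_i$, $\varepsilon\in\mathbb R$ and $\sigma\in\mathbb R^{Z_j}$. It returns the following state of type $(i,j)$:

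$$S'=(D',\lambda',h'),\qquad h'=\frac{u+\delta\varepsilon h}{\|u+\delta\varepsilon h\|}.$$

At the base state, with $\delta=0$ and $P=Q=0$, the point $(\bar\lambda^i,0,0)$ solves (4.2). The derivative of the last equation with respect to the unknowns is

$$(\mu,\varepsilon,\sigma)\mapsto M_0\mu+\langle c^j,\bar\lambda^i\rangle(\varepsilon c^l+\sigma),$$

which is invertible. By the implicit function theorem, there are $\alpha_0>0$ and $\Lambda\ge1$ with the following property. For every nondegenerate triple, $(S',\varepsilon,\sigma)$ is a $\Lambda$-Lipschitz function of $(S,\delta,P,Q)$ when each of these four arguments is within $2\alpha_0$ of its base value. We shrink $\alpha_0$ so that, on this domain,

$$|\varepsilon|\le1,\qquad\|B^T\lambda\|+\delta\langle y,\lambda\rangle>0.\tag{4.3}$$

For fixed $\delta$, a *chain of length $N$* is a sequence of states $S_N,S_{N-1},\dots,S_{-1}$, each within $\alpha_0$ of its base state, linked by backward steps with $P=Q=0$. Let $0\le k\le N$, and let $S_k=(D,\lambda,h)$ have type $(j,l)$. The *margin at $k$* is the least of the following numbers:

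- the value $\varepsilon$ in the step applied to $S_k$;
- the entries of $\sigma$ in that step with index in $Z_j$;
- the entries of $\lambda$ with index in $\mathcal I\setminus Z_j$.

**Lemma 2.** *Assume (N), fix a pattern, and put $\beta=(2\Lambda)^{-1/\xi}$. Let $0<\delta\le\min\{\alpha_0,\beta/2\}$ and $b_k\ge b_02^{-k}>0$. Suppose that there are chains of every length with margin at least $b_k$ at each $k$. Then, for every sufficiently small $\tau>0$, there is an infinite run of (1.3) with*

$$\|x_0\|=\tau,\qquad\|B_0-A\|\le\delta(\|D_0\|+2\alpha_0),\qquad\frac{\delta b_k}{3}\le\frac{\|x_{k+1}\|}{\|x_k\|}\le\frac12.$$

*Its multipliers are supported in $\{1,\dots,n\}$.*

*Proof.* Fix a chain of length $N$. Let $\mathcal X$ be the compact convex set of sequences $(x_0,\dots,x_{N+1})$ with $\|x_k\|\le\tau\beta^k$. For such a sequence, define $s_k=x_{k+1}-x_k$ and $J_k$ as in Section 2, and put

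$$P_k=\int_0^1f'(tx_{k+1})\,dt-A,\qquad Q_0=0,\qquad Q_k=\frac{J_{k-1}-A}{\delta}\quad(k\ge1).$$

By (2.1), $\|P_k\|+\|Q_k\|\le C\tau^\xi(2\Lambda)^{-k}$, with $C$ independent of $N$ and $\tau$.

Starting from $S_N$, repeat the steps of the chain, now using $P_k,Q_k$ in step $k$. Let $\Delta_k$ be the resulting change in the output of step $k$, and put $\Delta_{N+1}=0$. Then

$$\Delta_k\le\Lambda\big(\Delta_{k+1}+C\tau^\xi(2\Lambda)^{-k}\big),\qquad\text{hence}\qquad\Delta_k\le2\Lambda C\tau^\xi(2\Lambda)^{-k}.$$

For small $\tau$, independently of $N$, this is at most $2^{-k}\min\{\alpha_0,b_0/2\}$. By backward induction, all perturbed steps are defined and have margins at least $b_k/2$.

From now on, $S_k=(D_{k+1},\lambda_k,h_{k+1})$ denotes the perturbed state, and $u_k,y_k,\varepsilon_k,\sigma_k$ denote the quantities in (4.2) for that state. Define

$$\varrho_0=\tau,\qquad\ell_k=\frac{\varrho_k}{\|u_k+\delta\varepsilon_kh_{k+1}\|},\qquad\varrho_{k+1}=\ell_k\delta\varepsilon_k.$$

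The denominator lies in $[3/4,5/4]$, so

$$\delta b_k/3\le\varrho_{k+1}/\varrho_k\le\beta\le1/2.\tag{4.4}$$

Thus $(x_k)\mapsto(\varrho_kh_k)$ maps $\mathcal X$ continuously into itself. By Brouwer's theorem it has a fixed point. At this point,

$$s_k=-\ell_ku_k,\qquad f(x_{k+1})=(A+P_k)x_{k+1}=\ell_k\delta(y_k-\sigma_k).$$

Put $B_k=A+\delta D_k$ and let $k<N$. Equation (4.2) in step $k+1$ says that $(B_{k+1}-J_k)u_k=0$. Since $B_k=B_{k+1}+\delta y_ku_k^T$, we get $(B_k-J_k)u_k=\delta y_k$. Hence $B_{k+1}$ is the Broyden update of $B_k$. Furthermore,

$$f(x_k)+B_ks_k=f(x_{k+1})+(B_k-J_k)s_k=-\ell_k\delta\sigma_k,$$

$$B_k^T\lambda_k=\big(\|B_{k+1}^T\lambda_k\|+\delta\langle y_k,\lambda_k\rangle\big)u_k.$$

The margins are positive, so $\sigma_k\in K$ and $\lambda_k\in K^*$. These two vectors have disjoint supports. By (4.3), conditions (2.2) hold with a positive multiple of $\lambda_k$. We have therefore obtained $N$ steps of (1.3).

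Finally, let $N\to\infty$ along a diagonal subsequence on which all these quantities converge for each fixed $k$. By (4.4), the limiting steps are nonzero. The update formula, conditions (2.2) and the stated bounds pass to the limit. □

It remains to construct chains. In the next two lemmas $P=Q=0$, and $o(1)$ denotes a quantity that tends to zero uniformly as $\delta$ and the distance from $S$ to its base state tend to zero. Subscripts on vectors now denote entries.

Associate with a state the map $M:\mathbb R^n\to\mathbb R^m$, $M\mu=DB^T\mu$. By the implicit function theorem, for small $\delta$ every $M$ near $M_0$ arises from a matrix $D$ near $D_0$. We shall start with $M\lambda=0$, that is, $Du=0$. By (4.2), all subsequent states have this property. Multiplying out $D'(A+\delta D')^T$ then gives

$$M'=M+y\nu^T,\qquad M\lambda'=-\langle\nu,\lambda'\rangle y,\qquad\text{where }\nu=Bu+\delta y=c^j+o(1).\tag{4.5}$$

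Both lemmas use the same *steering rule*. Call a positive sequence $\{a_k\}$ *slowly varying* if $10/11\le a_{k+1}/a_k\le11/10$. States of one fixed type will have an amplitude $t>0$. Two blocks, each of at most four backward steps, will return to that type:

- the *expanding* block multiplies $t$ by a factor in $[3/2,5]$;
- the *contracting* block multiplies $t$ by a factor in $[1/5,2/3]$.

Given $\theta>0$, start at $S_N$ with $t=\theta a_N$. When a block is to start at $S_k$, use the expanding one if $t\le\theta a_k$ and the contracting one otherwise. Cut off the last block at $S_{-1}$. Since $(11/10)^4<3/2$, induction gives

$$\theta a_k/8\le t\le8\theta a_k\quad\text{at the start of every block.}\tag{4.6}$$

**Lemma 3.** *Assume (N) and case (i). There is a pattern with the following property. If $\{a_k\}$ is slowly varying and summable, and $\delta>0$ is sufficiently small, then for some $b>0$ there are chains of every length with margin at least $ba_k$ at each $k$.*

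*Proof.* *Step 1: the pattern.* Let $X=\{7,\dots,m\}$, which may be empty, and put

$$Z_1=\{1,4\}\cup X,\qquad Z_2=\{2,4\}\cup X,\qquad Z_3=\{3,5\}\cup X.$$

Choose nonnegative vectors $\bar v,\bar w$ close to $e_6$, with sixth entry $1$ and with supports $\{3,5,6\}$ and $\{1,2,4,6\}$, respectively. Set $\bar\lambda^1=\bar\lambda^2=\bar v$ and $\bar\lambda^3=\bar w$. Then $c^1=c^2$, and all the numbers $c^j_6$ and $\langle c^j,\bar\lambda^i\rangle$ are positive.

Rows 5 and 6 of $A$ are independent, so the functional $v\mapsto c^3_5(AA^Tv)_6-c^3_6(AA^Tv)_5$ is nonzero on $\mathbb R^{\{3,5,6\}}$. After a small change of $\bar v$, we may therefore assume that

$$c^3_5c^1_6-c^3_6c^1_5\ne0.\tag{4.7}$$

For large constants $\Theta_1,\Theta_2$, consider the four-dimensional space

$$R=\{y\in\mathbb R^m:\ y_1+y_2+y_3=\Theta_1y_6,\ \ y_4+y_5=\Theta_2y_6,\ \ y_\iota=\Theta_2y_6\ \ (\iota\in X)\}.$$

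For each $j$, we have $\mathbb R^m=R\oplus\mathbb R^{Z_j}$. Let $y^{jl}=c^l+\sigma^{jl}$ be the point of $R$ with $\sigma^{jl}\in\mathbb R^{Z_j}$. Since $c^l_6>0$ and $\Theta_1,\Theta_2$ are large, the entries of $\sigma^{jl}$ in $Z_j$ are positive.

In the coordinates $(y_2,y_3,y_5,y_6)$ on $R$, the determinant of $y^{31},y^{13},y^{23},y^{12}$ is, up to sign,

$$\sigma^{23}_2\Big[\sigma^{31}_3(c^3_5c^1_6-c^3_6c^1_5)-\sigma^{31}_5(c^3_3c^1_6-c^3_6c^1_3)\Big].$$

If $\Theta_2$ is fixed and $\Theta_1\to\infty$, then $\sigma^{31}_3\to\infty$ while $\sigma^{31}_5$ stays fixed. By (4.7), we can choose $\Theta_1$ so that these four vectors form a basis of $R$.

Let $W=\operatorname{span}\{\bar v,\bar w\}$. For $d\in\mathbb R^6$, let $\pi d$ be the point of $d+W$ whose entries 4 and 6 vanish, and let $\pi'd$ be the point whose entries 5 and 6 vanish. Put

$$\Gamma^jd=\big(\langle c^j,\bar v\rangle(\pi d)_1,\ \langle c^j,\bar v\rangle(\pi d)_2,\ \langle c^j,\bar w\rangle(\pi'd)_3\big).$$

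On $\mathbb R^{\{1,2,3\}}$ these maps are diagonal and invertible. Hence they map $\mathbb R^6/W$ onto $\mathbb R^3$, with a common one-dimensional kernel. Also $\Gamma^1=\Gamma^2$. Choose $d^{jl}$ with $\Gamma^jd^{jl}=\omega^{jl}$, where

$$\omega^{31}=(-1,1,1),\quad\omega^{13}=(3,-2,-1),\quad\omega^{23}=(-10,1,0),\quad\omega^{12}=(5,-3,-5).$$

The last three vectors have determinant $60$, so $d^{13},d^{23},d^{12}$ span a complement of the kernel. Adding a kernel vector to $d^{31}$ if necessary, we make the four vectors $d^{jl}$ a basis of $\mathbb R^6/W$. Define

$$M_0W=\{0\},\qquad M_0d^{jl}=-y^{jl}.$$

Then $M_0$ has kernel $W$ and range $R$.

The expanding block consists of the steps $(1,3,1),(3,1,3)$. The contracting block consists of $(2,3,1),(1,2,3),(3,1,2)$. Both start and end at type $(3,1)$, and $\omega^{jl}_i\ne0$ for all five triples.

These triples are nondegenerate. Indeed, if $(\mu,\varepsilon,\sigma)$ is in the kernel of (4.1), then $\sigma=\varepsilon\sigma^{jl}$ and $\mu\in\varepsilon d^{jl}+W$. Since $\mu\in U_i$, we have $0=(\Gamma^j\mu)_i=\varepsilon\omega^{jl}_i$. Thus $\varepsilon=0$, $\sigma=0$ and $\mu\in W\cap U_i=\{0\}$.

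*Step 2: one backward step.* Suppose that $M$ has rank four. Let $v,w\in\ker M$ be normalized by $(v_4,v_6)=(w_5,w_6)=(0,1)$, and put $z=(v_1,v_2,w_3)$. In a state of type $(j,l)$, we have $\lambda=v$ if $j\le2$ and $\lambda=w$ if $j=3$. In both cases $z_j=0$.

By (4.5), $y=-Md$ for some $d$ in the span of the four vectors $d^{jl}$. The equation $Md+\sigma=-\varepsilon Ah$ is a small perturbation of a nonsingular linear system for $(d,\sigma)$. Therefore

$$d=\varepsilon(d^{jl}+o(1)),\qquad\sigma=\varepsilon(\sigma^{jl}+o(1)).$$

Now $M'=M(I-d\nu^T)$ again has rank four. Its kernel consists of the vectors

$$\mu+\frac{\langle\nu,\mu\rangle}{1-\langle\nu,d\rangle}\,d,\qquad\mu\in\ker M.$$

Taking $\mu=v$ and $\mu=w$, and restoring the normalizations, we obtain

$$z'=z+\varepsilon\big(\Gamma^jd^{jl}+o(1)\big)=z+\varepsilon\big(\omega^{jl}+o(1)\big),\qquad z'_i=0.\tag{4.8}$$

*Step 3: the blocks.* Consider a state of type $(3,1)$ with $z=t(\chi,-1,0)$, where $t>0$ and $\chi\in[3/2,3]$. By (4.8), up to errors $o(1)$, the expanding block moves $z/t$ as follows:

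$$(\chi,-1,0)\to(0,\chi-1,\chi)\to(3\chi,-\chi-1,0),\qquad\varepsilon/t=\chi,\ \chi.$$

The contracting block gives

$$(\chi,-1,0)\to(\chi-1,0,1)\to\Big(0,\frac{\chi-1}{10},1\Big)\to\Big(1,-\frac{7-\chi}{10},0\Big),\qquad\varepsilon/t=1,\ \frac{\chi-1}{10},\ \frac15.$$

Up to $o(1)$, the new value of $\chi$ lies in $[9/5,9/4]$ or $[20/11,5/2]$, and $t$ is multiplied by a factor in $[5/2,4]$ or $[2/5,11/20]$, respectively.

Outside $Z_j$, the only small entry of $\lambda$ is $z_2$ when $j=1$ and $z_1$ when $j=2$. There is none when $j=3$. The two displays therefore show that all margins are at least a fixed positive multiple of $t$.

Fix $\alpha\in(0,\alpha_0]$ so small that, when $\delta\le\alpha$ and the states are within $\alpha$ of their base states, this bound on the margins holds, $\chi$ returns to $[3/2,3]$, and the factors are as required by the steering rule.

*Step 4: staying near the base states.* Put $t=\theta a_N$. Start with the map $M$ that agrees with $M_0$ on the vectors $d^{jl}$ and vanishes on $\bar w$ and $\bar v+t(2e_1-e_2)$. Take $\lambda=\bar w$ and $h=\bar u^1$, and apply the steering rule.

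As long as the states remain within $\alpha$ of their base states, (4.6) gives $\|D'-D\|=\|y\|\le C\theta a_k$ in step $k$. The total change of $D$ is thus at most $C\theta\sum a_k$. The vector $\lambda$ is a normalized kernel vector of $M$, and $h'=u+O(\delta)$. Hence, for small $\theta$ and $\delta$, independently of $N$, induction keeps every state within $\alpha$ of its base state. The required margins follow from (4.6). □

For a square summable sequence the last argument fails, because the changes of $D$ need not be summable. An equation allows a multiplier to change sign, and we use this to cancel those changes to first order.

**Lemma 4.** *Assume (N) and case (ii). The conclusion of Lemma 3 holds with "summable" replaced by "square summable".*

*Proof.* *Step 1: the pattern.* The labels are $1,\dots,5$. Put

$$\varsigma=(1,1,-1,-1,-1),\qquad\psi=(1,-1,1,-1,-1),\qquad\bar\lambda^j=\varsigma_je_6,\qquad Z_j=\mathcal I\setminus\{j\}.$$

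Then $c^j=\varsigma_jc$, where $c=AA^Te_6/\|A^Te_6\|$. Since $c_6>0$,

$$\mathbb R^m=\mathbb Rc\oplus\mathbb R^{\mathcal I}\oplus\mathbb R^{\{7,\dots,n\}}.\tag{4.9}$$

We write vectors of $\mathbb R^{\mathcal I}$ by listing entries $1,\dots,5$, followed by a common value for all entries with index above $n$. Let

$$\phi^1=(-1,1,0,0,0;0),\qquad\phi^2=-\phi^4=(1,1,1,1,1;1),$$

$$\phi^3=(0,0,1,-2,-1;0),\qquad\phi^5=-(1,1,1,5,2;1),$$

and define

$$M_0e_j=\varsigma_jc_6(\psi_jc+\phi^j)\ \ (j\le5),\qquad M_0e_6=0,\qquad M_0e_\iota=e_\iota\ \ (7\le\iota\le n).$$

The contracting block consists of the steps $(4,1,2),(3,4,1),(2,3,4),(1,2,3)$. The expanding block is the same with $5$ in place of $4$. Both start and end at type $(1,2)$. For all these triples,

$$\phi^i_j\neq0,\qquad\varsigma_j\varsigma_l=\psi_j=-\psi_i.$$

The first property and (4.9) show that the triples are nondegenerate.

*Step 2: the blocks.* For a step $(i,j,l)$, put $t=\lambda_j$, $t'=\lambda'_i$, $v=\varsigma_j\lambda$ and $v'=\varsigma_i\lambda'$. Then

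$$v'-v=\varsigma_it'e_i-\varsigma_jte_j+\mu,\qquad\mu\in\mathbb R^{\{7,\dots,n\}}.$$

Since $Mv=0$, (4.5) gives

$$M(v'-v)=-\langle\nu,v'\rangle(\varepsilon Ah+\sigma),\qquad\langle\nu,v'\rangle=\varsigma_jc_6+o(1).\tag{4.10}$$

Regard this as a linear system for $(t',\mu,\varepsilon,\sigma)$ with right-hand side proportional to $t$. The limiting system is nonsingular and reads

$$\mu=0,\qquad\varepsilon=\varsigma_j\varsigma_l(t\psi_j-t'\psi_i)=t+t',\qquad\sigma=\varsigma_j(t\phi^j-t'\phi^i),\qquad\sigma_j=0.$$

Its solutions are as follows.

| $(i,j)$ | $t'/t$ | $\sigma/t$ |
|---|---|---|
| $(4,1)$ | $1$ | $(0,2,1,1,1;1)$ |
| $(5,1)$ | $1$ | $(0,2,1,5,2;1)$ |
| $(1,2)$ | $1$ | $(2,0,1,1,1;1)$ |
| $(2,3)$ | $1$ | $(1,1,0,3,2;1)$ |
| $(3,4)$ | $1/2$ | $(1,1,3/2,0,1/2;1)$ |
| $(3,5)$ | $2$ | $(1,1,3,1,0;1)$ |

The actual solution differs from the limiting one by $t\cdot o(1)$. For $t>0$, the margins are therefore at least a fixed positive multiple of $t$. The blocks multiply $t$ by $1/2+o(1)$ and $2+o(1)$. Fix $\alpha\in(0,\alpha_0]$, as in Lemma 3, so that this bound on the margins holds and the steering rule applies.

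*Step 3: staying near the base states.* Put $\zeta=(D,v)$ and $\hat u(\zeta)=B^Tv/\|B^Tv\|$, so that $u=\varsigma_j\hat u(\zeta)$. Start at type $(1,2)$ with

$$t=\theta a_N,\qquad\lambda=e_6+te_1,\qquad M=M_0-tM_0e_1e_6^T,\qquad h=\hat u(\zeta).$$

Each step changes $\zeta$ by $O(t)$ and gives $h'=u+O(t)$, and $t'$ is comparable to $t$. Hence every state satisfies $h=\varsigma_l\hat u(\zeta)+O(t)$.

Let $z\in\mathbb R^5$ consist of the first five entries of $v$, so that $\|z\|=t$. For $w\in\mathbb R^5$, let $G(\zeta)w$ be the vector $d\in\mathbb R^n$ satisfying

$$(d_1,\dots,d_5)=w,\qquad d_6=0,\qquad Md\in\mathbb RA\hat u(\zeta)+\mathbb R^{\mathcal I}.$$

By (4.9), this vector is unique and depends smoothly on $(\zeta,\delta)$ near the base value. We shrink $\alpha$ accordingly.

Replacing $h$ by $\varsigma_l\hat u(\zeta)$ in (4.10) causes an error $O(t^2)$. Therefore

$$v'-v=G(\zeta)(z'-z)+O(t^2).$$

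Also $\langle\nu,v'\rangle=\varsigma_j\|B^Tv\|+O(t)$, so

$$D'-D=yu^T=-\frac{M(v'-v)\,\hat u(\zeta)^T}{\|B^Tv\|}+O(t^2).$$

The signs have cancelled. Thus

$$\zeta'-\zeta=\Psi(\zeta)(z'-z)+O(t^2),$$

where the linear map $\Psi(\zeta)$ depends smoothly on $(\zeta,\delta)$ and does not depend on the labels. Consequently, $\zeta-\Psi(\zeta)z$ changes by only $O(t^2)$ per step. By (4.6), $\zeta$ stays within

$$C\Big(\theta\max_ka_k+\theta^2\sum_ka_k^2\Big)$$

of its starting value. For small $\theta$ and $\delta$, independently of $N$, induction keeps all states within $\alpha$ of their base states. The required margins follow from (4.6). □

*Proof of Theorem 2.* Choose positive numbers $\tilde\gamma_k$ with $\sum\tilde\gamma_k^r<\infty$ and $\gamma_k=o(\tilde\gamma_k)$. The sequence

$$a_k=\sum_{j\ge0}(10/11)^{|k-j|}\tilde\gamma_j$$

is slowly varying and dominates $\{\tilde\gamma_k\}$. By Young's convolution inequality, $\sum a_k^r<\infty$.

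Under (N), Lemma 3 or Lemma 4 supplies the chains for Lemma 2, with $b_k=ba_k$. We obtain a run converging to $0$ with $\rho_k\ge\delta ba_k/3$, and this is at least $\gamma_k$ for large $k$. Both $\delta$ and $\tau$ can be arbitrarily small.

In general, translate $\bar x$ to $0$. Regularity implies that the gradients of the equations are independent. We can thus select $6$ active components in case (i), or $q+5$ in case (ii), that have independent gradients and include all equations. Let $V$ be the span of these gradients. After reordering, the system of all active components, restricted to $V$, satisfies (N). Take the run constructed for it.

Extend the active rows of $B_0$ to $V^\perp$ by their values in $f'(0)$, and take the inactive rows from $f'(0)$. Update this matrix along the constructed sequence. The selected rows vanish on $V^\perp$ at every step, and the multipliers are supported on these rows. Hence $s_k=-B_k^T\lambda_k$ remains true in the full space.

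Since $\|x_k\|\le\tau2^{-k}$, the first two inequalities in (3.1) bound the full matrices $B_k$ uniformly for small $\tau$. The inactive inequalities are then slack in every subproblem, provided $\tau$ is small enough. So (2.2) holds for the original system, and the sequence is a run of (1.3). □

**Corollary 2.** *Assume the hypotheses of Theorem 2. For an infinite run, let $N(T)$ be the first $k$ with $\|x_k-x_*\|\le\exp(-T)$. Every infinite run starting sufficiently near $(\bar x,f'(\bar x))$ satisfies*

$$N(T)\le(r+o(1))\,\frac{T}{\ln T}\qquad(T\to\infty).$$

*Equality holds for some runs starting arbitrarily near $(\bar x,f'(\bar x))$. For these runs, $\|x_k-\bar x\|=k^{-k/r+o(k)}$, so their R-order is one.*

*Proof.* Corollary 1 gives $-\ln\|x_k-x_*\|\ge(k\ln k)/r$ for large $k$. Apply Theorem 2 with $\gamma_k=k^{-1/r}(\ln k)^{-2}$ for $k\ge2$. It gives runs with

$$-\ln\|x_k-\bar x\|\le(k\ln k)/r+O(k\ln\ln k).$$

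Inverting these estimates proves the statements about $N(T)$. □

## 5 Examples

*Example 1.* Let $f(x)=x$ on $\mathbb R^6$ and $\bar x=0$. For $K=\{0\}$, every run with $B_0$ near $I$ stops within twelve steps [6]. For $K=\mathbb R^6_+$, there are matrices $B_0$ arbitrarily near $I$ and runs that never stop. The worst-case error is $k^{-k+o(k)}$. For $K=\mathbb R^5_+\times\{0\}$, it is $k^{-k/2+o(k)}$.

*Example 2.* The test problem in [1, Example 3] is

$$-2x_j^2+3x_j-2x_{j+1}+g_0(x)\le0\quad(1\le j<n),\qquad-2x_n^2+3x_n-x_{n-1}+g_0(x)\le0,$$

where $g_0(x)=3x_{n-4}-x_{n-3}-x_{n-2}+\frac12x_{n-1}-x_n+1$. There $g=(g_0,\dots,g_0)^T$ is affine. If its linear part is used as its divided difference, then (1.2), with Broyden's update and least-norm steps, is (1.3) for $f+g$.

Let $\bar x=(t,\dots,t)$ with $t=(3-\sqrt{41})/8$. The first $n-1$ components equal $-2t^2+\frac32t+1=0$, and the last equals $t<0$. Each active component has derivative $-\sqrt{41}/2$ in the direction $-(1,\dots,1)$, so $\bar x$ is regular.

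The matrix of active gradients is a rank-one perturbation of a bidiagonal matrix of rank $n-1$. The active rank is therefore at least $n-2$. For $n\ge8$, which includes the sizes $10$, $25$ and $50$ tested in [1], the worst-case local error is $k^{-k+o(k)}$.

*Example 3.* Take any system satisfying case (i) of Theorem 2. Introduce one slack variable $w$, replacing an active inequality $f_1(x)\le0$ by $f_1(x)+w=0$ and $-w\le0$. Regularity is preserved and the active rank increases by one. The new system falls under case (ii), so its worst-case iteration count is asymptotically twice as large. Here, as throughout, the worst case allows small errors in all entries of $B_0$.

## 6 Conclusions

For the inclusion (1.1) with a Hölder derivative, the Aubin property is enough to improve the linear rate of [1] to a superlinear one, when Broyden's update and least-norm steps are used. For cones with interior points, the error ratios are summable. Under the rank conditions of Theorem 2, the exact worst-case error of each system is $k^{-k+o(k)}$ if it has only inequalities, and $k^{-k/2+o(k)}$ if it also has an equation.

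These are statements about exact arithmetic and worst-case initial data. We have not shown that slow starts are typical, or that they occur with $B_0=f'(x_0)$. We also do not claim that the ranks $6$ and $q+5$ are minimal.
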